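\documentclass[12pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A-stabilization of complex maps on sets of nearly full measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A-stabilization is a delayed feedback with constant coefficients which makes a cycle locally attracting. We study its basin when the coefficients are complex. Every finite cycle of $z^2+c$ with multiplier different from $1$ can be stabilized so that the basin has equilibrium measure arbitrarily close to $1$. The only exceptions are the cycles of length $T\ge2$ of $z^2$, for which this measure never exceeds $T/(2^T-1)$. For finite fixed points with multiplier different from $1$, the positive statement holds for every rational map and every ergodic measure with compact support in $\C$ whose barycenter is neither a fixed point nor a pole.
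\end{abstract}
\maketitle

\section{Introduction}

The papers \cite{dhks}, \cite{dhkks}, \cite{sol} study a delayed feedback, in the spirit of Pyragas \cite{pyr}, which turns an unstable cycle into an attracting one. The model cases are the logistic maps and the polynomials $z^2+c$. This theory is local: it concerns orbits which start close to the cycle. Solyanik \cite{sol} names the global behaviour of the stabilized system as the next question, with $z^2$ and $z^2-2$ as the first examples. Here we ask how much of the chaotic set the stabilized cycle can attract.

\subsection{A-stabilization}
Let $f$ be a rational map and $\mathcal O\subset\C$ a cycle of length $T$ with multiplier $\mu$. An \emph{averaging set} $\langle a\rangle=(a_0,\dots,a_n)$ consists of complex numbers with sum $1$. The stabilized orbit of $z_0$ begins with $z_m=f^m(z_0)$, $0\le m\le nT$, and continues by
\begin{equation}\label{scheme}
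z_m=\sum_k a_kf(z_{m-1-kT}).
\end{equation}
The set $\langle a\rangle$ \emph{stabilizes} $\mathcal O$ if the linearization of \eqref{scheme} along $\mathcal O$ is asymptotically stable. By the $p/q$ duality of \cite{sol}, this means that
\begin{equation}\label{q}
q_a(x)=x\Big(\sum_k a_kx^k\Big)^T
\end{equation}
omits $1/\mu$ in the closed unit disk $\bar\Delta$.

\subsection{The basin}
The \emph{basin} is the set of $z_0$ such that $z_m-f^m(s)\to0$ for some $s\in\mathcal O$. The first $nT$ steps are uncontrolled. So a long averaging set lets a repelling cycle throw out almost all nearby points before the feedback starts, and one might expect a very small basin. The opposite can be arranged.

\begin{theorem}\label{main}
Let $f(z)=z^2+c$, let $\nu$ be the equilibrium measure of its Julia set, and let $\mathcal O\subset\C$ be a cycle of length $T$ with multiplier $\mu\ne1$.

If $c\ne0$ or $T=1$, then for every $\eps>0$ there is a complex averaging set which stabilizes $\mathcal O$ and whose basin has $\nu$-measure greater than $1-\eps$.

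If $c=0$ and $T\ge2$, then every basin has $\nu$-measure at most $T/(2^T-1)$.
\end{theorem}

For $c=-2$ the measure $\nu$ is the arcsine law. Hence \emph{any prescribed cycle of the logistic map $4x(1-x)$ can be made to attract all points of $[0,1]$ outside a set of length $\eps$}. The controlled orbits are allowed to leave the real line.

For fixed points much less is needed.

\begin{theorem}\label{fixed}
Let $f$ be a rational map and $\nu$ an ergodic invariant probability measure with compact support in $\C$. Suppose that the barycenter $\int z\,d\nu$ is neither a fixed point nor a pole of $f$. Then for every fixed point $s\in\C$ with $f'(s)\ne1$ and every $\eps>0$ there is a complex averaging set which stabilizes $s$ and whose basin has $\nu$-measure greater than $1-\eps$.
\end{theorem}

If $f^T$ and $\nu$ satisfy these hypotheses, Theorem \ref{fixed} also treats the $T$-cycles of $f$, by a feedback which acts once per period. In Theorem \ref{main} the rule is the same at every step, so the orbit must choose its own phase. We do not estimate $n$, and we make no claim for real coefficients or for $\eps=0$.

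\subsection{Earlier work and the method}
The method of Ott, Grebogi and Yorke \cite{ogy} obtains global convergence by waiting until the orbit is near the cycle and then switching the control on. The rule \eqref{scheme} has no switch. Without switching, global results are known for fixed points of interval maps \cite{hil}, \cite{lf}. They use the order of the real line.

Our proof starts from the ergodic theorem. Put the barycenter at $0$. A slowly varying part of $\langle a\rangle$ then sees the chaotic past as zero. If $\langle a\rangle$ is spread over widely separated time scales, the system behaves at each scale like the map $gf$, where $g$ is the sum of the coefficients at the faster scales. As $g$ moves from $0$ to $1$ along a complex path, the orbit can follow the analytic continuation of a cycle of $gf$.

This is the fixed point homotopy of \cite{cmy}; tracking controlled orbits by varying a parameter appears in \cite{st}. Here the coefficients are constant, and the motion may be unstable on the way. We correct it by freezing coefficients in the linearized equation. For $T\ge2$ we cross a bifurcation at which the fluctuations of the chaotic past select the phase, as in the exit problem near a saddle \cite{kif}. The classical theorems we use are stated in the Appendix.

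\section{Necessary conditions}\label{sec:nec}

Since $q_a(1)=1$, the condition $\mu\ne1$ is necessary. Further obstructions come from symmetry.

Let $f(z)=z^2$, so that $\nu$ is normalized arc length, and let $\xi^{2^T-1}=1$. The sequence $\xi^{2^m}$ has period $T$. Hence multiplying $z_m$ by $\xi^{2^m}$ takes stabilized orbits to stabilized orbits. Therefore the $2^T-1$ disjoint sets $\{z_0: z_m-\xi^{2^m}\to0\}$ have equal measure. The basin of a cycle of length $T\ge2$ is the union of $T$ of them. This proves the last statement of Theorem \ref{main}.

For $f(z)=z^3$, the map $z\mapsto-z$ interchanges the basins of $1$ and $-1$. So the hypothesis on the barycenter cannot be dropped from Theorem \ref{fixed}.

\section{Filters and their ranges}

In this section and the next, $f$ is rational and $\nu$ is invariant, ergodic for $f^T$, and compactly supported in $\C$. Since \eqref{scheme} commutes with translations, we assume that $\int z\,d\nu=0$.

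Let $(x_n)_{n\in\mathbb Z}$ be the stationary random sequence in which $x_{n+1}=f(x_n)$ and each $x_n$ has law $\nu$. Almost surely
\begin{equation}\label{erg}
\frac1N\sum_{k=1}^N x_{j-kT}\to0\qquad\text{for every }j.
\end{equation}

A \emph{filter} is a sequence $a=(a_k)_{k\ge0}\in\ell^1$. Its \emph{gain} is $\sum a_k$, and its \emph{range} is $Q(a)=q_a(\bar\Delta)$. Its \emph{process} is given by $z_n=x_n$ for $n<0$ and by \eqref{scheme} for $n\ge0$. For a finite filter of gain $1$ this is, up to a shift of time, the stabilized orbit of a point with law $\nu$. We identify $\ell^1$ with an algebra of power series.

For $\zeta\in\C^T$, with indices modulo $T$ and with no $\zeta_j$ a pole, put
$$
F(\zeta)_j=f(\zeta_{j-1}),\qquad \mu(\zeta)=\prod_jf'(\zeta_j).
$$
Then $\det(I-gF'(\zeta))=1-g^T\mu(\zeta)$. A \emph{state} is a pair $(g,\zeta)$ with $\zeta=gF(\zeta)$. A filter is \emph{stable at $\zeta$} if $1\notin\mu(\zeta)Q(a)$. It \emph{$\eps$-captures} the state $(g,\zeta)$ if it has gain $g$, is stable at $\zeta$, and with probability greater than $1-\eps$ its process satisfies $z_n-\zeta_{n+j}\to0$ for some $j$.

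\begin{lemma}\label{local}
For every state $(g,\zeta)$ and every $C$ there is $\rho_0>0$ with the following property. Let $a$ have gain $g$, and let $a$ and $1/(1-\mu(\zeta)q_a)$ have $\ell^1$ norms at most $C$. Suppose that the process avoids the poles before time $n_0$, and that its \emph{memory}
$$
h_n=\sum_{k:\ n-1-kT<n_0}a_k\big(f(z_{n-1-kT})-f(\zeta_{n-1})\big),\qquad n\ge n_0,
$$
is bounded by $\rho_0$. Then $z_n-\zeta_n\to0$.
\end{lemma}

\begin{proof}
On sequences supported in $n\ge n_0$ put $(Ke)_n=f'(\zeta_{n-1})\sum a_ke_{n-1-kT}$. Then $K^T=\mu(\zeta)q_a(S)$, where $S$ is the delay by $T$. Hence
$$
(I-K)^{-1}=(I+K+\dots+K^{T-1})\big(1-\mu(\zeta)q_a(S)\big)^{-1}
$$
is dominated by a one-sided convolution whose norm $C_1$ depends only on $C$ and the state. For $n\ge n_0$ the error $e_n=z_n-\zeta_n$ satisfies
$$
((I-K)e)_n=h_n+O\Big(\sum|a_k||e_{n-1-kT}|^2\Big).
$$
For small $\rho_0$, induction gives $|e_n|\le2C_1\rho_0$. Since $h_n\to0$, the number $l=\limsup|e_n|$ satisfies $l\le C_2l^2$. So $l=0$ if $\rho_0$ is small.
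\end{proof}

When the process converges, its memory at a late time is below $\rho_0/2$, and the memory depends continuously on $a\in\ell^1$. By Fatou's lemma, \emph{$\eps$-capture persists under small changes of $a$ which preserve the gain}. So a capturing filter can be taken finite, with $a_0\ne0$ and almost the same range. Our task is to $\eps$-capture $(1,\mathcal O)$.

\subsection{Slow tails}
Let $\V$ be the space of absolutely continuous functions on $[0,\infty)$ with finite norm $|G(0)|+\int|G'|$. It is a Banach algebra under the pointwise product, and also under
$$
(G\star H)(t)=G(0)H(t)+\int_0^tG'(s)H(t-s)\,ds.
$$
Put $\hat G(p)=G(0)+\int_0^\infty G'(t)e^{-pt}dt$, and let $Q(G)$ be the closure of $\{\hat G(p)^T:\Re p\ge0\}$. If $a$ has gain $G(0)$, define
$$
a^N_k=a_k+b_k,\qquad b_k=G\big((k+1)/N\big)-G(k/N).
$$
The filter $a^N$ has gain $G(\infty)$.

\begin{lemma}\label{range}
If $1\notin\mu\,(Q(a)\cup Q(G))$, then $1/(1-\mu q_{a^N})$ is bounded in $\ell^1$ as $N\to\infty$. Moreover, $Q(a^N)$ eventually lies in any given neighbourhood of $Q(a)\cup Q(G)$.
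\end{lemma}

\begin{proof}
The pairs $(a,G)$ with $\sum a_k=G(0)$ form a closed subalgebra of $\ell^1\times(\V,\star)$. The linear maps $(a,G)\mapsto a^N$ are unital and uniformly bounded. They are asymptotically multiplicative. Indeed, this follows by Riemann sums when $a$ is finite and $G'$ is continuous with compact support, and in general by density.

The pair $(1-\mu q_a,1-\mu G^{\star T})$ is invertible by Theorem A. The image of its inverse is a bounded approximate inverse of $1-\mu q_{a^N}$. This proves the first statement, uniformly for $\mu$ in compact sets. The second follows, since $0\in Q(a)$.
\end{proof}

We also need an elementary fact. Take a compact family of matrices with spectral radii less than $1$. Products of these matrices decay at a uniform exponential rate when consecutive factors are close enough. Indeed, some fixed power of each matrix has norm at most $1/4$. For a finite filter we apply this to the linearization of \eqref{scheme} over one period, and call it \emph{stability under slow variation}.

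\begin{lemma}\label{tail}
Let $G\in\V$ and $Z\in\V^T$ satisfy
\begin{equation}\label{slow}
Z=G\star F(Z),
\end{equation}
with the components of $Z$ staying away from the poles. Let a finite filter $a$ $\eps$-capture $(G(0),Z(0))$. Suppose that $a$ is stable at $Z(t)$ for $0\le t\le\infty$ and that $1\notin\mu(Z(\infty))Q(G)$. Then $a^N$ $\eps$-captures $(G(\infty),Z(\infty))$ for large $N$.
\end{lemma}

\begin{proof}
Fix a history which satisfies \eqref{erg} and for which the process of $a$ converges. Equation \eqref{slow} commutes with cyclic shifts, so we may assume that the phase $j$ is $0$. By Fatou's lemma it suffices to show that the process $z^N$ of $a^N$ converges for all large $N$.

The contribution of the history to $\sum b_kf(z^N_{n-1-kT})$ tends to $0$ uniformly in $n\ge0$. For step functions $G'$ this follows from \eqref{erg}, and in general by approximation in $L^1$. Also $\max|b_k|\to0$. Hence $z^N$ tends to the process of $a$ on every fixed time interval.

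Let $\zeta^N_n$ be the $n$-th component of $Z(n/NT)$, and put $e_n=z^N_n-\zeta_n^N$. Fix $t_1$ and a large $n_0$. For $n_0\le n\le t_1NT$, as long as $e$ is small, subtracting \eqref{slow} gives
$$
e_n=\sum_k a_k\big(f'(\zeta^N_{n-1})e_{n-1-kT}+O(|e_{n-1-kT}|^2)\big)
+O\Big({\sum_k}'|b_k||e_{n-1-kT}|\Big)+o(1).
$$
The prime restricts the sum to $n-1-kT\ge n_0$. By stability under slow variation, the linear recursion with coefficients $a_k$ has a bounded causal inverse. In the supremum norm with weight $e^{-\Lambda n/NT}$, the primed sum has norm at most $\int|G'|e^{-\Lambda t}dt+o(1)$, which is small for large $\Lambda$. Consequently
$$
\max_{n_0\le n\le t_1NT}|e_n|\le C(t_1)\big(e^*+o(1)\big),
$$
where $e^*$ is the largest error among the finitely many initial values used by $a$ at time $n_0$. The right side is arbitrarily small if first $n_0$ and then $N$ are large.

Now consider the memory at time $\lfloor t_1NT\rfloor$, relative to $Z(\infty)$. The times after $t_1NT/2$ contribute little if $t_1$ is large. At earlier times $f(z^N_n)$ has a bound independent of $t_1$ and $N$, and the total weight is at most $\int_{t_1/3}^\infty|G'|$. Lemmas \ref{local} and \ref{range} finish the proof.
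\end{proof}

\section{Continuation along a path}

We call an ordered pair of states $(g',\zeta')$, $(g,\zeta)$ \emph{regular} if the matrix
\begin{equation}\label{rank}
\big[\,I-g'F'(\zeta),\ F(\zeta')\,\big]
\end{equation}
has rank $T$. For $T=1$ it suffices that $f(\zeta')\ne0$.

\begin{lemma}\label{steer}
Let $(g(s),\zeta(s))$, $0\le s\le1$, be a $C^1$ path of states with $g(1)^T\mu(\zeta(1))\ne1$. Suppose that the states at $s'$ and $s$ form a regular pair whenever $s'\le s$. Then \eqref{slow} has a solution $(G,Z)$ whose values at $0$ and $\infty$ are the endpoints of the path. The values of $Z$, and those of $\hat G$ on $\Re p\ge0$, can be kept arbitrarily close to $\zeta([0,1])$ and $g([0,1])$ respectively.
\end{lemma}

\begin{proof}
\emph{Step 1. A slow clock.} Put $\sigma(t)=\min(1,t^\eta)$. Let $\mathcal W$ be the space of absolutely continuous functions on $[0,1]$, normed like $\V$. Composition with $\sigma$ is an isometry of $\mathcal W$ into $\V$. As $\eta\to0$,
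\begin{gather}
\|(\varphi\circ\sigma)\star(\psi\circ\sigma)-(\varphi\psi)\circ\sigma\|\to0,\label{c1}\\
\sup_{\tau\ge0}\big\|\varphi(\sigma(\tau+\cdot))-\varphi\big(\max(\sigma(\tau),\sigma(\cdot))\big)\big\|\to0,\label{c2}
\end{gather}
uniformly on compact subsets of $\mathcal W$.

By boundedness and density it suffices to take $\varphi=s^i$, $\psi=s^j$ with $i,j\ge1$. The two functions in \eqref{c1} are then probability distribution functions. On $[0,1]$ their ratio is the constant
$$
\Gamma(1+i\eta)\Gamma(1+j\eta)/\Gamma(1+(i+j)\eta),
$$
which tends to $1$. This gives \eqref{c1}. In \eqref{c2} both functions increase from $\sigma(\tau)^i$ to $1$, and beyond $t=\tau$ the second has the larger derivative. Their distance is therefore at most twice the increase of the first on $[0,\tau]$, hence at most $2(2^{i\eta}-1)$.

\emph{Step 2. The linearized equation.} Put $\Phi(Z,G)=Z-G\star F(Z)$, $Z_0=\zeta\circ\sigma$ and $G_0=g\circ\sigma$. The function $\Phi(Z_0,G_0)$ vanishes at $0$, and its norm tends to $0$ by \eqref{c1}. The derivative of $\Phi$ at this point is
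$$
L(Y,H)=Y-G_0\star\big(F'(Z_0)Y\big)-H\star F(Z_0).
$$
For $s,s'\in[0,1]$ put
$$
M=I-g(s')F'\big(\zeta(\max(s,s'))\big),\qquad y=F(\zeta(s')).
$$
By our hypotheses, $J=MM^*+(1-s')yy^*$ is positive definite on the whole square. Define
$$
\alpha=M^*J^{-1},\qquad\beta=-(1-s')y^*J^{-1}.
$$
Then $M\alpha-y\beta=I$ and $\beta(s,1)=0$. As functions of $s'$, the entries of $M$, $\alpha$, $\beta$ lie in a compact subset of $\mathcal W$.

For $r\in\V^T$ with $r(0)=0$, put
$$
(Pr)(t)=\int_0^t(\alpha,\beta)\big(\sigma(\tau),\sigma(t-\tau)\big)\,r'(\tau)\,d\tau .
$$
The operators $P$ are bounded uniformly in $\eta$. By Fubini's theorem,
$$
(LPr)(t)=\int_0^tE_\tau(t-\tau)r'(\tau)\,d\tau,
$$
where, with $\alpha_\tau=\alpha(\sigma(\tau),\sigma(\cdot))$ and $\beta_\tau=\beta(\sigma(\tau),\sigma(\cdot))$,
$$
E_\tau=\alpha_\tau-G_0\star\big(F'(Z_0(\tau+\cdot))\alpha_\tau\big)-F(Z_0)\star\beta_\tau .
$$
By \eqref{c2} and \eqref{c1}, $E_\tau$ tends to $M\alpha-y\beta=I$ in norm, uniformly in $\tau$. Hence $\|LP-I\|\to0$.

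\emph{Step 3. The exact solution.} The norms of $Z_0$ and $G_0$ do not depend on $\eta$. So the second derivative of $\Phi$ is uniformly bounded on a ball of fixed radius about $(Z_0,G_0)$. Thus
$$
r\mapsto r-\Phi\big((Z_0,G_0)+Pr\big)
$$
is a contraction of a small ball in $\{r(0)=0\}$, and its fixed point tends to $0$ with $\eta$. This gives a solution $(Z,G)$ with the required initial values.

Since $\beta(s,1)=0$, we have $G(\infty)=g(1)$. Then $Z(\infty)=\zeta(1)$, because this solution of $\zeta=g(1)F(\zeta)$ is isolated. Finally, let $w$ lie in a compact set disjoint from $g([0,1])$. By \eqref{c1}, $(g-w)^{-1}\circ\sigma$ is an approximate $\star$-inverse of $G-w$, so $\hat G$ omits $w$. Also $|\hat G|\le\|G\|$ is bounded.
\end{proof}

Write $\one=(1,\dots,1)$.

\begin{proposition}\label{cont}
Let a filter $a$ $\eps$-capture the initial point of a $C^1$ path of states $(g(s),\zeta(s))$. Suppose that
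\begin{enumerate}
\item[(i)] $a$ is stable at every $\zeta(s)$;
\item[(ii)] $g(s)^T\mu(\zeta(1))\ne1$ for every $s$;
\item[(iii)] either the states at $s'\le s$ always form a regular pair, or $\zeta(s)=z(s)\one$ with $f(z(s))\ne0$.
\end{enumerate}
Then some finite filter $\eps$-captures the final point. Its range can be kept in any given neighbourhood of $Q(a)\cup\{g(s)^T:0\le s\le1\}$.
\end{proposition}

\begin{proof}
Make $a$ finite. Apply Lemma \ref{steer}; in the second case of (iii), apply it with $T=1$ and multiply $Z$ by $\one$. Then apply Lemmas \ref{tail} and \ref{range}, and truncate.
\end{proof}

\section{Solution for fixed points}

\begin{proof}[Proof of Theorem \ref{fixed}]
Put the barycenter at $0$, so that $f(0)\ne0,\infty$. The zero filter captures $(0,0)$ with probability one and is stable everywhere. The rational function $g(z)=z/f(z)$ equals $0$ at $0$ and $1$ at $s$. Join $0$ to $s$ by a smooth path which avoids the zeros and poles of $f$ and the finitely many solutions of $f'(s)g(z)=1$. Neither endpoint belongs to this set. Proposition \ref{cont} applies to the states $(g(z),z)$ along the path.
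\end{proof}

This also proves Theorem \ref{main} for $T=1$, $c\ne0$, since the equilibrium measure has barycenter $0$.

\begin{example}
The fixed point $2$ of $z^2-2$ has multiplier $4$, so no real averaging set stabilizes it \cite{sol}. Any smooth path from $0$ to $2$ through the upper half-plane gives complex averaging sets which attract all but an arbitrarily small part of $[-2,2]$ to this point.
\end{example}

\section{Solution for the cycles of $z^2+c$}

Now $c\ne0$, $T\ge2$ and $\omega=e^{2\pi i/T}$. The substitution $w=gz$ conjugates $gf$ to $w^2+cg^2$.

\subsection{The curve of cycles}
The states of exact period $T$ with $g\ne0$ form an irreducible curve. Indeed, the corresponding curve for $w^2+c'$ is irreducible by Theorem C. The function $c'$ has simple zeros on it, because $w^2$ has no parabolic cycles. So adjoining $g=\sqrt{c'/c}$ preserves irreducibility.

Let $\tilde X$ be the compact Riemann surface of this curve, and let $X$ be its quotient by the cyclic shift. At $g=0$ the points $g\zeta_j$ lie on the unit circle, so $\mu=\infty$. As $g\to\infty$, the equations $\zeta_{j+1}=g(\zeta_j^2+c)$ force $\max|\zeta_j|$ to stay bounded, and then $\zeta_j^2\to-c$. So there $\mu\ne0,\infty$. In particular $\mu$ is not constant.

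\begin{lemma}\label{finite}
Only finitely many pairs of states on $\tilde X$ are not regular.
\end{lemma}

\begin{proof}
These pairs form an algebraic set on which $g'^T\mu(\zeta)=1$. If it is infinite, it contains a curve. On this curve $g'$ is not constant, since otherwise both states would be constant. So there is a sequence of such pairs with $g'\to\infty$ and $\mu(\zeta)\to0$.

Pass to a subsequence on which $(g,\zeta)$ converges in $\tilde X$. The limit has $g\ne0,\infty$ and is superattracting. Its exact period is $T$, by the implicit function theorem. Thus exactly one component tends to $0$, say $\zeta_0$.

A nonzero left null vector $\ell$ of \eqref{rank} satisfies $\ell_{j+1}=\ell_j/(2g'\zeta_j)$. Normalize $\ell_1=1$. Then $\ell_2,\dots,\ell_T\to0$, and
$$
0=g'\,\ell\cdot F(\zeta')=\sum_j\ell_j\zeta'_j=\zeta_1'+o(1).
$$
This contradicts $(\zeta_1')^2\to-c$.
\end{proof}

Put $\pi=1/\mu:X\to\hat\C$. Let $x_*\in X$ correspond to $(1,\mathcal O)$, and let $\mathcal E$ consist of $\pi(x_*)$ and the critical values of $\pi$.

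\subsection{The bifurcation}
Choose $g_0$ with $1-4cg_0^2=(1-\omega)^2$. The fixed point
$$
z(g)=\frac{1-\sqrt{1-4cg^2}}{2g}
$$
of $gf$, with the principal root, is holomorphic near the segment $[0,g_0]$. At $z^0=z(g_0)$ we have $g_0f'(z^0)=\omega$.

If $T=2$, then $X$ is the $g$-sphere and $\mu=4c+4/g^2$. So $\mathcal E=\{0,1/(4c),1/(4c+4)\}$, while $g_0^2=-3/(4c)$. Since $4c+4\ne1$, we get
\begin{equation}\label{two}
g_0^2\notin\mathcal E\qquad(T=2).
\end{equation}

Take $g_1=(1-\delta)g_0$ with small $\delta>0$, and put $z^1=z(g_1)$. For $g$ near $g_0$ consider the equation in $\C^T$
\begin{equation}\label{ode}
u'=(g-g_1)F(Z(u))-u,\qquad\text{where}\quad Z(u)-g_1F(Z(u))=u .
\end{equation}
It commutes with the cyclic shift. Its equilibria correspond to the states $(g,Z(u))$.

For $g=g_0$ the solution starting at $u=0$, $Z=z^1\one$ is diagonal. Writing $Z=z(t)\one$, we have $z'=(g_0f(z)-z)/(1-g_1f'(z))$. Hence $z(t)\to z^0$ and
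$$
\frac{z(t)}{z^0}=1-\frac{\delta e^{-t}}{1-\omega}+O(\delta^2).
$$
Since $\Re\frac1{1-\omega}=\frac12$, this gives $|g_1f'(z(t))|\le1-\delta+O(\delta^2)$. So the closure of this orbit has a compact neighbourhood $\U$ on which $Z(u)$ is holomorphic and
\begin{equation}\label{safe}
|g_1^T\mu(Z(u))|<1 .
\end{equation}
This persists when $g_1$ is moved slightly. We move it so that the segment $(0,g_1^T]$ misses $\mathcal E$, and then keep it fixed.

Write $u=y\one+A(\omega^j)_j+W$, where $W$ lies in the sum of the remaining eigenspaces of the shift. At a diagonal point the linearization of \eqref{ode} has the eigenvalues
$$
\lambda_k(y)=-1+\frac{(g-g_1)f'(z)}{\omega^k-g_1f'(z)},\qquad k=0,\dots,T-1.
$$
Here $\lambda_0$ belongs to $y$ and $\lambda_1$ to $A$. For $k\ne1$ we have $\lambda_k=-1+O(\delta)$. At the diagonal equilibrium, $\lambda_1$ equals
$$
\lambda=\frac{2-\omega}{1-\omega}\cdot\frac{g-g_0}{g_0-g_1}+O(|g-g_0|^2).
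$$

We let $g\to g_0$ along a ray on which $\Re\lambda>0$ and $\theta=\Im\lambda/\Re\lambda$ has a finite nonzero limit. If $T\ge3$, the factor $(2-\omega)/(1-\omega)$ is not real, so we may also require
$$
\Re\frac{g-g_0}{g_0-g_1}<0 .
$$
Let $D$ be the closed disk with diameter $[g_1,g]$, and put $D^T=\{w^T:w\in D\}$. The last requirement says that $g_0\notin D$. Together with \eqref{two}, it shows that
\begin{equation}\label{miss}
D^T\cap\mathcal E=\emptyset
\end{equation}
for all $T\ge2$, provided that $\delta$ was chosen small enough.

\begin{lemma}\label{unstable}
There is $C_0$ such that the following holds for every small $\rho>0$ and all $g$ on the ray close enough to $g_0$. Equation \eqref{ode} has $T$ hyperbolic sinks, which are the shifts of one state $x_1$ of exact period $T$, and $\pi(x_1)\notin D^T$. For small $r$, consider the points with $|A|=r$ on the local unstable manifold of the diagonal equilibrium. Their orbits stay in the interior of $\U$ and tend to one of these sinks, unless $\arg A$ lies in one of $T$ open arcs of length $C_0\rho$.
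\end{lemma}

\begin{proof}
By Theorem F there is an attracting invariant surface of any prescribed finite smoothness, a graph over a disk in the $A$-plane, which contains the local unstable manifold. Its Taylor coefficients up to order $T+2$ are uniquely determined by invariance, since $\lambda$ is small and the other eigenvalues are not. They therefore respect the complex structure and the shift. So on this surface
$$
A'=\lambda A+\beta(g)A^{T+1}+O(|A|^{T+2}),
$$
and the remainder has derivative $O(|A|^{T+1})$.

If $\beta(g_0)=0$, then for $g=g_0$ we have $g_0F(Z)-Z=O(|A|^{T+2})$ on the surface, while $|Z_0-z^0|\asymp|A|$. Then $z^0$ is a fixed point of $(g_0f)^T$ of multiplicity greater than $T+1$, contrary to Theorem D. So $\beta(g_0)\ne0$.

Put $w=-\lambda/(\beta A^T)$. Then $w'=-T\lambda(w-1)+O(|\lambda||A|)$. As long as $|w|\ge\rho$ we have $|A|=O((|\lambda|/\rho)^{1/T})$. Since $\Re\lambda\asymp|\lambda|$, it follows that
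$$
w(t)=1+(w(0)-1)e^{-T\lambda t}+O\big((|\lambda|/\rho)^{1/T}\big).
$$
Along the spiral on the right, $\arg(w-1)-\theta\log|w-1|$ is constant. So the spiral misses the disk $|w|\le2\rho$ unless this constant lies in an arc of length $O(\rho)$. For small $r$ this excludes $T$ arcs of values of $\arg A$. All other orbits come arbitrarily close to $w=1$ when $\lambda$ is small.

Measure $A$ in units of $|\lambda|^{1/T}$ and time in units of $1/|\lambda|$. The field then converges in $C^1$ to one with hyperbolic sinks at the $T$ points where $w=1$. This gives the sinks and the convergence. The shift multiplies $A$ by a primitive root of unity, so it permutes the sinks cyclically.

Finally, $p\ne-1$ is an eigenvalue at an equilibrium exactly when
$$
\Big(g_1+\frac{g-g_1}{1+p}\Big)^T\mu(Z)=1 .
$$
As $p$ runs through $\Re p\ge0$, the expression in brackets covers $D\setminus\{g_1\}$. With \eqref{safe}, this gives $\pi(x_1)\notin D^T$.
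\end{proof}

\subsection{The choice of phase}
Put $G(t)=g+(g_1-g)e^{-t}$, so that $Q(G)=D^T$.

\begin{lemma}\label{phase}
Given $\eps>0$, the following holds for $g$ on the ray close enough to $g_0$. If a finite filter $a$ $\eps$-captures $(g_1,z^1\one)$ and is stable at every point of $Z(\U)$, then $a^N$ $2\eps$-captures $x_1$ for large $N$.
\end{lemma}

\begin{proof}
\emph{Step 1. The fluctuation.} The measure $\nu$ is even. So, given $f(x_n)$, the point $x_n$ takes two opposite values with equal probabilities. Thus $x_{-1},x_{-2},\dots$ are bounded martingale differences. By Theorems B and E,
$$
N^{-1/2}\sum_{i\ge1}e^{-i/N}\sum_{j=0}^{T-1}\omega^{-j}x_{j-iT}
$$
converges in law to a nonzero centred Gaussian variable $\Xi$, possibly supported on a line. For $\theta\ne0$, the angle $\arg\Xi-\theta\log|\Xi|$ has no atoms. Choose $\rho$ so that this angle falls in any $T$ arcs of length $3C_0\rho$ with probability less than $\eps/2$, for all $\theta$ near its limit. Then fix $g$ as in Lemma \ref{unstable}.

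\emph{Step 2. Reduction to \eqref{ode}.} Let $z_n$ be the process of $a^N$ and $u_n=\sum b_kf(z_{n-1-kT})$. Then
\begin{gather*}
z_n=u_n+\sum a_kf(z_{n-1-kT}),\\
u_n-u_{n-T}=(1-e^{-1/N})\big((g-g_1)f(z_{n-1})-u_{n-T}\big).
\end{gather*}
Let $U_k=(u_{kT},\dots,u_{kT+T-1})$. We work on the event where the process of $a$ converges. As in Lemma \ref{tail}, for large $N$ the process $z_n$ is close to $z^1$ after a time independent of $N$.

While $U_k\in\U$, its increments are $O(1/N)$. By stability under slow variation, the $k$-th block of $z$ differs from $Z(U_k)$ by $O(1/N)$ plus a term which decays exponentially in $k$. The latter is $O(1/N)$ after $O(\log N)$ blocks. Start the time there, and interpolate $U_k$ linearly with step $1/N$. We obtain a function $u(t)$ which satisfies \eqref{ode} with error $O(1/N)$ as long as it stays in $\U$.

The first $O(\log N)$ blocks contribute $O(N^{-1}\log N)$ to $u(0)$. The rest comes from the history. By Step 1, $\sqrt N A(0)$ converges in law to a fixed nonzero multiple of $\Xi$. By orthogonality of the $x_n$, $\sqrt N u(0)$ is bounded in probability. Discarding an event of probability less than $\eps/4$, we may assume for a fixed $M$ that
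$$
|u(0)|\le MN^{-1/2},\qquad |A(0)|\ge M^{-1}N^{-1/2}.
$$

\emph{Step 3. Leaving the saddle.} Let $\bar y(t)\one$ be the exact solution of \eqref{ode} starting at $0$. It converges exponentially to the diagonal equilibrium. By symmetry, the equations for $y$, $A$, $W$ agree with their linearizations in $(A,W)$ up to $O(E)$, where $E=|A|^2+|W|^2+1/N$. Write
$$
A(t)=A(0)\exp\Big(\int_0^t\lambda_1(\bar y)\,ds+\psi(t)\Big).
$$
As long as $|\psi|\le1$ and $|A|\le r$, we have $|A(t)|\asymp|A(0)|e^{t\Re\lambda}$ and $t=O(\log N)$. Since the other eigenvalues are close to $-1$,
$$
|W|+|y-\bar y|\le C|A|^2+O\big(N^{-1/2}e^{-t/3}+N^{-1}\big).
$$
Also $|\psi'|\le C(|y-\bar y|+E/|A|)$. Integration gives $|\psi|\le Cr+o(1)$, with $C$ independent of $r$ and $N$. For small $r$ the bounds therefore hold until $|A|=r$. At that moment
$$
\arg A=\arg A(0)-\theta\log|A(0)|+\phi+O(r)+o(1),
$$
where $\phi$ is not random. Take $r$ so small that the error is less than $C_0\rho$. Then, outside an event of probability at most $\eps/2+o(1)$, the angle $\arg A$ misses the arcs of Lemma \ref{unstable}.

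\emph{Step 4. Convergence.} By the estimates of Step 3, any limit of these exit points as $N\to\infty$ has a backward orbit which stays near the saddle and tends to it. So the limit lies on the local unstable manifold. The possible limits form a compact subset of the basins of the sinks. Hence, for large $N$, $u(t)$ stays in $\U$ and eventually remains in any prescribed neighbourhood of a sink.

The process then remains close to a shift of $x_1$, so its memory at a late time is small. Since $\pi(x_1)\notin Q(a)\cup D^T$, Lemmas \ref{local} and \ref{range} give convergence.
\end{proof}

\subsection{Proof of Theorem \ref{main} for $c\ne0$, $T\ge2$}
Fix $g$ as in Lemma \ref{phase}, and put
$$
K=[0,g_1^T]\cup D^T .
$$
This is a segment with a small topological disk attached at its end. By \eqref{miss} and the choice of $g_1$, it contains no critical value of $\pi$ other than $0$. So $\pi^{-1}(K)$ is a finite disjoint union of trees with disks attached at their ends, and its complement in $X$ is connected.

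This complement contains $x_*$. It also contains $x_1$, by \eqref{safe} and Lemma \ref{unstable}. Join $x_1$ to $x_*$ by a smooth path in it, and lift the path to $\tilde X$. We choose its interior to avoid finitely many points: those where $g=0$ or $\infty$, the branch points of $\tilde X\to X$, the states occurring in Lemma \ref{finite}, and the solutions of $g^T\mu(x_*)=1$.

For the three ordered pairs $(x_1,x_1)$, $(x_1,x_*)$, $(x_*,x_*)$, the square block in \eqref{rank} is invertible. Indeed, the gain $g$ of $x_1$ satisfies $g^T\in K$, and $\mu(x_*)\ne1$. So this path satisfies (ii) and (iii) of Proposition \ref{cont}.

We now build the filter in three stages.

First, apply Proposition \ref{cont} to the zero filter and the diagonal path $(sg_1,z(sg_1)\one)$. Condition (ii) follows from \eqref{safe}, and $f(z(sg_1))\ne0$. We get a finite filter which $\eps$-captures $(g_1,z^1\one)$ and whose range is arbitrarily close to $[0,g_1^T]$. By \eqref{safe} it is stable on $Z(\U)$.

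Second, Lemmas \ref{phase} and \ref{range} give a filter which $2\eps$-captures $x_1$ and whose range is arbitrarily close to $K$. It is therefore stable along the path from $x_1$ to $x_*$.

Third, Proposition \ref{cont}, applied to this path, gives a finite filter which $2\eps$-captures $(1,\mathcal O)$. \qed

\section{Solution for the fixed points of $z^2$}

Here $T=1$ and the barycenter is a superattracting fixed point. The state $(1,0)$ is captured by Lemma \ref{tail} with $a=0$, $Z=0$ and $G(t)=\min(t,1)$. To reach the fixed point $1$, we amplify the fluctuations of the past until they leave the basin of $0$. Put
$$
w_*=\tfrac14+iY,\qquad d=1/w_*-1,\qquad\kappa=\gamma w_* .
$$
We choose first a large $Y$, then a small $\gamma>0$, and then a large $N$.

\emph{Step 1. A scalar equation.} Consider
\begin{equation}\label{red}
\frac{dw}{d\tau}=\frac{w(w-w_*)}{1-2w}=-\frac{w-w_*}2\Big(1+\frac1{2w-1}\Big).
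\end{equation}
Let $w(0)/Y$ lie in a fixed compact subset of the open left half-plane. For large $Y$ the solution stays in $\Re w<1/2$ and tends to the hyperbolic sink $w_*$.

Indeed, as $Y\to\infty$ the point $w/Y$ moves almost straight towards $i$. So $w$ enters the disk $|w-w_*|\le Y/10$ while $\Re w<0$. In this disk $|w-w_*|$ decreases exponentially. At a point $\frac12+iy$ of the disk, the real part of the field is $-\frac12(\frac34-\frac Y{2y})<0$.

\emph{Step 2. A planar equation.} Consider
\begin{equation}\label{plane}
p'=w^2-p,\qquad v'=\kappa(dw^2-v),\qquad w=p+v,
\end{equation}
with the random initial values
$$
p(0)=\frac L{\sqrt\gamma}\int_0^\infty e^{-t}dB,\qquad
v(0)=\frac{Ld\kappa}{\sqrt\gamma}\int_0^\infty e^{-\kappa t}dB .
$$
Here $B$ is standard complex Brownian motion and $L=Y^2/(\sqrt2\,|dw_*|)$. Then $v(0)/Y^2$ is a standard complex Gaussian, and $\sqrt\gamma\,p(0)$ is a rotation invariant Gaussian whose law does not depend on $\gamma$.

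With probability greater than $1-\eps$, both $v(0)/Y^2$ and $\sqrt\gamma\,p(0)$ lie in compact sets disjoint from $[0,\infty)$, the first of which does not depend on $Y$. On this event Step 1 applies, for large $Y$, to the initial value $\frac12-\sqrt{1/4-v(0)}$.

Put $\tilde v=v-\kappa dp$. Then $\tilde v(0)=v(0)+O(\sqrt\gamma)$ and
$$
\tilde v'=\kappa(dp-v),\qquad w'=(1+\kappa d)w^2-w+\tilde v+\tilde v' .
$$
In particular $\tilde v'=O(\gamma)(|w|+|\tilde v|)$. While $w$ is large, $(1/w)'=-1+O(\gamma+1/|w|)$. The point $1/w(0)$ has size $\sqrt\gamma$ and its argument is bounded away from $0$. Hence $|w|\le C/(\sqrt\gamma+t)$ on a fixed interval $[0,t_0]$, and there $\tilde v$ changes by $O(\gamma\log(1/\gamma))$.

So, as $\gamma\to0$, $w$ follows the solution of the Riccati equation $w'=w^2-w+v(0)$ which issues from $\infty$. Since $v(0)\notin[\frac14,\infty)$, this M\"obius flow is loxodromic. The solution never returns to $\infty$, and it tends to the sink $\frac12-\sqrt{1/4-v(0)}$.

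The slow manifold is $\tilde v=w-w^2$, and it is attracting for $\Re w<1/2$. In the time $\tau=\gamma t$ the reduced equation on it is \eqref{red}. By Theorem G, for small $\gamma$ the solution of \eqref{plane} tends, with probability greater than $1-\eps$, to the equilibrium with $w=w_*$. This equilibrium is a hyperbolic sink.

\emph{Step 3. The filter.} Put $R=-(L^2N/\gamma)^{1/4}$ and
$$
a_k=R\Big((1-e^{-1/N})e^{-k/N}+d(1-e^{-\kappa/N})e^{-k\kappa/N}\Big).
$$
Its gain is $R/w_*$. Its process satisfies $Rz_n=w_n=p_n+v_n$, where
\begin{align*}
p_{n+1}-p_n&=(1-e^{-1/N})(w_n^2-p_n),\\
v_{n+1}-v_n&=(1-e^{-\kappa/N})(dw_n^2-v_n).
\end{align*}
This is a first order scheme for \eqref{plane} with the same equilibria. For large $N$, its sink attracts any given compact subset of the basin of the sink of \eqref{plane}. By Theorem E and the equality $\int z^2d\nu=0$, the pair $(p_0,v_0)$ converges in law to $(p(0),v(0))$. So $a$ $\eps$-captures $(R/w_*,w_*/R)$ for large $N$.

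\emph{Step 4. Return to gain one.} The filter is stable at $\zeta$ exactly when the linearization of the scheme at $w=R\zeta$ has spectral radius less than $1$. For $\zeta=1$, write this linearization as $I+J/N$. Then
$$
\operatorname{tr}J\sim2R(1+\kappa d),\qquad\det J\sim-2R\gamma .
$$
The eigenvalues of $J$ are thus asymptotic to $2R(1+\kappa d)$ and $-\gamma/(1+\kappa d)$. Both are $o(N)$ and lie near the negative real direction. So $a$ is stable at $1$.

The function $q_a$ is rational of degree two, so its fibres are the orbits of a M\"obius involution $\iota$. The complement of $Q(a)$ is the image of $E\cap\iota(E)$, where $E=\hat\C\setminus\bar\Delta$. An intersection of two spherical disks is connected. Hence $w_*/R$ can be joined to $1$ by a smooth path on which $a$ is stable and which avoids $0$ and $2$. Proposition \ref{cont}, applied to the states $(1/\zeta,\zeta)$ on this path, completes the proof of Theorem \ref{main}. \qed

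\section{Appendix}

\noindent\textbf{Theorem A} (Wiener, Paley--Wiener; see \cite{grs}). An element of $\ell^1$ is invertible if its power series has no zeros in $\bar\Delta$. An element $G$ of $(\V,\star)$ is invertible if $G(0)\ne0$ and $\hat G$ has no zeros in $\Re p\ge0$.

\medskip\noindent\textbf{Theorem B} (Brolin \cite{bro}). The equilibrium measure of the Julia set of a polynomial of degree at least two is invariant and mixing.

\medskip\noindent\textbf{Theorem C} (Bousch \cite{bou}; see also \cite{mor}). The closure of the set of $(c',w)\in\C^2$ such that $w$ has exact period $T$ under $w^2+c'$ is an irreducible curve.

\medskip\noindent\textbf{Theorem D} (Fatou; see \cite[\S10]{mil}). If a fixed point of a quadratic polynomial has as multiplier a primitive $T$-th root of unity, then it has multiplicity exactly $T+1$ as a fixed point of the $T$-th iterate.

\medskip\noindent\textbf{Theorem E} (martingale invariance principle \cite{bil}). For bounded, stationary, ergodic complex martingale differences $\xi_i$, the process $N^{-1/2}\sum_{i\le Nt}\xi_i$ converges in law to a planar Brownian motion $B$ with the covariance of $\xi_1$. By summation by parts, $N^{-1/2}\sum e^{-\kappa i/N}\xi_i$ converges in law to $\int_0^\infty e^{-\kappa t}dB$, jointly for finitely many $\kappa$ with $\Re\kappa>0$.

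\medskip\noindent\textbf{Theorem F} (centre manifold \cite{carr}). Suppose that a smooth family of vector fields has, at one parameter value, an equilibrium with no eigenvalues in the open right half-plane. For every finite $k$ and for nearby parameters there is a $C^k$ family of locally invariant, exponentially attracting graphs over a fixed ball in the centre subspace. They contain every orbit which stays near the equilibrium for all negative time.

\medskip\noindent\textbf{Theorem G} (Tikhonov; Hoppensteadt \cite{hop}). Consider a smooth system $w'=P(w,v,\gamma)$, $v'=\gamma S(w,v,\gamma)$. Suppose that for $\gamma=0$ the initial point tends to a hyperbolic sink of the $w$-equation. Suppose also that the reduced equation carries this sink, through hyperbolic sinks, to a hyperbolic sink of the reduced equation. Then, for small $\gamma>0$ and all nearby initial points, the solution tends to a nearby hyperbolic sink of the full system.

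\end{document}
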